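\documentclass[onecolumn,amsmath,amssymb,longbibliography]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Kuramoto Oscillators With Fully Asymmetric Coupling:\\
Entrainment for All Phase Delays From $0$ to $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider Sakaguchi-Kuramoto oscillators with equally spaced frequencies, each driven by all
the faster ones and by none of the slower ones. Let $k$ be the coupling in units of the spacing.
For phase delay $\alpha=\pi/2$, Sander showed that $\lfloor k\rfloor$ oscillators can lock to the
fastest one. We treat every $\alpha\in[0,\pi/2]$ and almost every initial condition. There is a
critical coupling, $k_c=2/(1-\sin\alpha)$: populations of every size are completely entrained if
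and only if $k\ge k_c$. For $1\le k<k_c$ a closed formula gives the number of entrained
oscillators in a large population up to a bounded factor, which tends to one as
$k^{-1}\cos\alpha\to0$, apart from rounding. At $\alpha=\pi/2$ the formula is exact. For
$\alpha<\pi/2$ the number diverges like $\exp[\pi\sqrt{(k_c-1)/(k_c-k)}]$, and we find the
prefactor. For independent, identically distributed frequency gaps of finite variance, $k_c$ is
the threshold for unlimited entrainment to have positive probability. At $\alpha=\pi/2$ we also
derive the phase pattern and, for integer $k$, the mean frequency of every oscillator.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we count the oscillators that follow the fastest one when all the driving goes from
fast to slow. Networks of this kind arise in models of learning. Spike-timing dependent
plasticity can produce a feedforward network rooted at the fastest neuron
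\cite{Masuda2007,Takahashi2009}, and Aktay, Sander and Zochowski \cite{Aktay2024} observed
entrainment in such a setting with a phase delay.

The starting point is the Sakaguchi-Kuramoto system \cite{SK1986},
\begin{equation}
\label{SK}
\dot\theta_l=\omega_l-\sum_j K_{lj}\sin(\theta_l-\theta_j+\alpha),\qquad 0\le\alpha\le\pi/2 .
\end{equation}
By analogy with neurons, $\alpha=\pi/2$ is called Type 1 and $\alpha=0$ is called Type 2. For
symmetric all-to-all coupling and evenly spread frequencies, the locking transition is well
understood: see Refs.~\cite{Pazo2005,Ottino2016} for $\alpha=0$ and Ref.~\cite{Pikovsky2026} for
$\alpha\neq0$.

Sander \cite{Sander2024} introduced the fully asymmetric version, with one coupling parameter
$k$. For Type 1 he proved that the locking equations of the first $l$ followers are solvable
exactly when $l\le k$, and he determined the linear stability of the solutions. His proof sums
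the locking equations, a step that depends on the coupling being a cosine. For Type 2 he computed
thresholds numerically and found that they follow no simple power law. He left open the
thresholds for Type 2 and for intermediate $\alpha$. He also observed, without proof, that the
final state does not depend on the initial phases, that the Type 1 phases have a symmetry and a
scaling form, and that a second locked group can appear.

The other closely related work is that of Delabays, Jacquod and D\"orfler \cite{Delabays2019} on
acyclic networks with $\alpha=0$. They showed that a nondegenerate stable locked state is unique,
and gave a sufficient condition for almost every orbit to reach it. That condition requires the
strongest input to a detuned oscillator to exceed all its other inputs combined, so it fails here
from the third oscillator on.

We extend Sander's count to the whole range $0\le\alpha\le\pi/2$, and prove it for the dynamics
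from almost every initial condition. Type 1 turns out to be exceptional. For every other delay
the thresholds accumulate at the finite value $2/(1-\sin\alpha)$, where the size of the entrained
group has an essential singularity. A singularity of this form is the familiar result of two
fixed points merging and becoming complex \cite{Kaplan2009}, and it also occurs in growing random
networks \cite{Callaway2001,Dorogovtsev2001}. What allows us to control it here is an identity:
the locking equations are exactly the trapezoidal rule, with a variable step, for a \emph{linear}
flow in the plane.

\section{Model Definition}

Label the oscillators $l=0,\dots,N-1$, with $N\ge2$, in order of decreasing natural frequency,
and put $\omega_l=\omega_0-d_l\Delta$, where $0=d_0<d_1<\cdots$. Let $K_{lj}=K>0$ for $j<l$ and
$K_{lj}=0$ otherwise. We measure time in units of $1/\Delta$ and set $k=K/\Delta$. The relative
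phases $\phi_l=\theta_l-\theta_0$ obey
\begin{equation}
\label{model}
\dot\phi_l=-d_l-k\sum_{j=0}^{l-1}\sin(\phi_l-\phi_j+\alpha),\qquad \phi_0=0 .
\end{equation}
The model of Ref.~\cite{Sander2024} has equal spacing, $d_l=l$. We assume this unless we say
otherwise.

Oscillator $l\ge1$ is \emph{entrained} if the real-valued phase $\phi_l(t)$ has a finite limit. It
\emph{drifts} if $\limsup_{t\to\infty}\phi_l(t)/t<0$. We write $N_e$ for the number of entrained
oscillators, and use the abbreviations
\begin{equation}
c=\cos\alpha,\qquad s=\sin\alpha,\qquad h=1/k,\qquad b=h(h+s),\qquad k_c=\frac{2}{1-s},
\end{equation}
with $k_c=\infty$ for Type 1. Since $4b-c^2=(2h+s)^2-1$,
\begin{equation}
\label{disc}
k<k_c\quad\Longleftrightarrow\quad c^2<4b .
\end{equation}

For any spacing, put $a_l=d_l/k$ and define numbers $u_l\ge0$ by
\begin{equation}
\label{recgen}
u_0=0,\qquad u_{l+1}^2=(u_l+c)^2+(a_l-s)^2-a_{l+1}^2 ,
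\end{equation}
stopping when the right side is negative. Let $n\le\infty$ be the last index for which $u_n$ is
defined. It does not depend on $N$. For equal spacing the recursion reads
\begin{equation}
\label{rec}
u_{l+1}^2=u_l^2+D_l,\qquad D_l=2cu_l+1-h^2-2bl .
\end{equation}

\section{Results}

We state the results here and prove them in Sec.~\ref{sec:proofs}.

\subsection{General delay: $0\le\alpha\le\pi/2$}

\begin{theorem}
\label{thm:main}
Let $d_l=l$, $0\le\alpha\le\pi/2$ and $k>0$.

(a) For Lebesgue-almost every initial condition, $N_e=\min(n,N-1)$. The entrained oscillators are
$1,\dots,N_e$, and the limits $\delta_l$ of $\phi_l-\phi_{l+1}$, taken modulo $2\pi$ in
$[0,2\pi)$, are given by
\begin{equation}
\label{delta}
\cot\frac{\delta_l}{2}=\frac{u_l+u_{l+1}+c}{h+s},\qquad 0\le l<N_e .
\end{equation}
For every initial condition, each oscillator with $l>n$ drifts.

(b) There are thresholds $1=k_1<k_2<\cdots$ such that $n=l$ exactly when $k_l\le k<k_{l+1}$, and
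\begin{equation}
\lim_{l\to\infty}k_l=k_c=\frac{2}{1-\sin\alpha}.
\end{equation}
In particular, $n=\infty$ if and only if $k\ge k_c$.

(c) Let $k\ge k_c$ and $\lambda=(c+\sqrt{c^2-4b})/2$. Then $l\delta_l\to(h+s)/\lambda$ as
$l\to\infty$. The order parameter $|N^{-1}\sum_je^{i\phi_j}|$ of the final state in (a) tends to
$\sqrt{\lambda^2+h^2}$ as $N\to\infty$. At $k=k_c$ this value is $k_c^{-1/2}$.
\end{theorem}

To describe $n$ for $1\le k<k_c$, define
\begin{equation}
\label{calN}
\mathcal N=\frac k2\left[\sin\alpha+e^{\kappa(\pi-\chi)}\right],\qquad
\kappa=\frac{\cos\alpha}{\sqrt{(2/k+\sin\alpha)^2-1}},\qquad
\chi=\arccos\left(\sin\alpha+\frac{k\cos^2\alpha}{2+2k\sin\alpha}\right).
\end{equation}

\begin{theorem}
\label{thm:count}
Let $d_l=l$.

(a) For all $0\le\alpha\le\pi/2$ and $1\le k<k_c$,
\begin{equation}
\label{twosided}
\left\lfloor e^{-20(\cos\alpha)/k}\,\mathcal N\right\rfloor\le n\le\lfloor\mathcal N\rfloor .
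\end{equation}

(b) Fix $0\le\alpha<\pi/2$. As $k\uparrow k_c$,
\begin{equation}
\label{essential}
n=(A+o(1))\exp\left(\pi\sqrt{\frac{k_c-1}{k_c-k}}\right),\qquad A=\frac{k_c}{2}\,e^{-2/k_c-E_c}.
\end{equation}
Here, with the $u_l$ evaluated at $k=k_c$,
\begin{equation}
\label{Ec}
E_c=\frac{c^3}{2}\sum_{l=0}^\infty\int_{u_l+u_{l+1}+c}^\infty\frac{d\xi}{(\xi^2-c^2/4)^2},
\qquad 0<E_c<\frac1{10}.
\end{equation}
Consequently, as $l\to\infty$,
\begin{equation}
\label{kl}
k_l=k_c-\frac{\pi^2(k_c-1)}{[\ln(l/A)+o(1)]^2}.
\end{equation}
\end{theorem}

Because Eq.~(\ref{twosided}) is uniform in $\alpha$, it also gives the crossover from linear
growth to the essential singularity. If $k\to\infty$ while $\alpha$ varies so that
$k/k_c\to z\in[0,1)$, then
\begin{equation}
\label{crossover}
\frac nk\to\frac12\left[1+\exp\left(\pi\sqrt{\frac z{1-z}}\right)\right].
\end{equation}

\subsection{Type 1: $\alpha=\pi/2$}

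Here $\mathcal N=k$, and both sides of Eq.~(\ref{twosided}) equal $\lfloor k\rfloor$. This is
Sander's formula. The next theorem goes beyond the count.

\begin{theorem}
\label{thm:type1}
Let $d_l=l$ and $\alpha=\pi/2$.

(a) For every initial condition, $N_e=\min(\lfloor k\rfloor,N-1)$. For almost every initial
condition,
\begin{equation}
\label{delta1}
\cot\frac{\delta_l}{2}=\frac{\sqrt{l(k-l)}+\sqrt{(l+1)(k-l-1)}}{\sqrt{k+1}},\qquad 0\le l<N_e .
\end{equation}

(b) If $k$ is a positive integer, then for every initial condition and every $l$,
\begin{equation}
\label{stairs}
\lim_{t\to\infty}\frac{\phi_l(t)}{t}=-(k+1)\left\lfloor\frac l{k+1}\right\rfloor .
\end{equation}
\end{theorem}

For integer $k<N$, Eq.~(\ref{delta1}) gives the reflection symmetry $\delta_l=\delta_{k-1-l}$. If
$k\to\infty$ with $l/k\to x\in(0,1)$, it gives
\[
\sqrt k\,\delta_l\to F(x)=\frac1{\sqrt{x(1-x)}} .
\]
This identifies the scaling function plotted in Ref.~\cite{Sander2024}. Part (b) says that at
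integer $k$ the whole population splits into consecutive groups of $k+1$ oscillators, the last
possibly incomplete. The mean frequency of each group is the natural frequency of its fastest
member.

\subsection{Type 2: $\alpha=0$}

Now $k_c=2$, and Theorem~\ref{thm:count} holds with
\[
\mathcal N=\frac k2\exp\left(\frac{k\arccos(-k/2)}{\sqrt{4-k^2}}\right),\qquad
k_l=2-\frac{\pi^2}{[\ln l+1+E_c+o(1)]^2}.
\]
The thresholds are bounded, but they approach their limit more slowly than any power of $l$. This
accounts for the failure of power-law fits. As a check, Ref.~\cite{Sander2024} reports $N_e=6$ at
$k=1.397$ and $N_e=9$ at $k=1.473$. Equation~(\ref{rec}) gives $n=6$ and $n=9$, while
$\mathcal N\approx6.9$ and $10.0$.

\subsection{Unequal spacing}

The critical coupling does not depend on the spacing being exactly equal.

\begin{theorem}
\label{thm:random}
Let $0\le\alpha\le\pi/2$, and let the gaps $d_{l+1}-d_l$ be independent, identically distributed
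and positive, with mean $1$ and finite variance.

(a) If $k<k_c$, then almost surely $n<\infty$, and all oscillators with $l>n$ drift, for every $N$
and every initial condition.

(b) If $k\ge k_c$, then the following event has positive probability: for every $N$, all the
oscillators $1,\dots,N-1$ are entrained from almost every initial condition.
\end{theorem}

\section{Analytical Treatment}
\label{sec:proofs}

\subsection{Locked states}
\label{sec:locked}

For the moment the spacing is arbitrary. A \emph{locked state of length $m$} is an equilibrium of
Eqs.~(\ref{model}) for $1\le l\le m$. As in Refs.~\cite{Sander2024,Delabays2019}, we use the local
order parameter $Z_l=\sum_{j<l}e^{i\phi_j}$. The $l$th equilibrium condition says that
\begin{equation}
\label{Zl}
e^{-i(\phi_l+\alpha)}Z_l=w_l+ia_l
\end{equation}
for a real number $w_l$, where $w_0=0$. For $l\ge1$, given the earlier phases, this can be solved
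if and only if $|Z_l|\ge a_l$. The solutions correspond to $w_l=\pm(|Z_l|^2-a_l^2)^{1/2}$, and at
such a solution $\partial\dot\phi_l/\partial\phi_l=-kw_l$.

Adding $e^{-i\alpha}$ to both sides of Eq.~(\ref{Zl}) gives
\begin{equation}
\label{Zl1}
e^{-i(\phi_l+\alpha)}Z_{l+1}=w_l+c+i(a_l-s).
\end{equation}
Hence $w_{l+1}^2=(w_l+c)^2+(a_l-s)^2-a_{l+1}^2$. Choosing $w_l\ge0$ at each step gives $w_l=u_l$.
We call the resulting state $\phi^*$. Since $c\ge0$, induction shows that in any locked state
$u_l$ is defined and $|w_l|\le u_l$, with equality if $c=0$. Therefore \emph{no locked state has
length greater than $n$}.

In the state $\phi^*$ the moduli $r_l=|Z_l|\le l$ satisfy
\begin{equation}
\label{rl}
r_l^2=u_l^2+a_l^2,\qquad r_{l+1}^2=r_l^2+1+2cu_l-2sa_l .
\end{equation}

Now let $d_l=l$ and $\delta_l=\phi^*_l-\phi^*_{l+1}$. Equations (\ref{Zl}) and (\ref{Zl1}) give
two expressions for $Z_{l+1}$, so that
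\[
e^{-i\delta_l/2}\,[u_{l+1}+i(l+1)h]=e^{i\delta_l/2}\,[u_l+c+i(lh-s)].
\]
The imaginary part of this equation is Eq.~(\ref{delta}).

\subsection{Thresholds}

\subsubsection{Ordering}
\label{sec:order}

We have $D_j\ge1-h^2-2h(1+h)j$, with equality for Type 1. Summing,
\begin{equation}
\label{type1u}
\sum_{j<l}D_j\ge h(1+h)\,l(k-l).
\end{equation}
Thus $n\ge\lfloor k\rfloor$. For Type 1, $u_l^2$ equals the right side and $n=\lfloor k\rfloor$.

If $u_l=0$ for some $l\ge1$, then $D_{l-1}\le0$. So $D_l=D_{l-1}-2cu_{l-1}-2b<0$, and $n=l$. In
other words,
\begin{equation}
\label{nondeg}
u_l>0\qquad\text{for }1\le l<n .
\end{equation}
The expression $u_l^2+D_l$ is continuous, increasing in $u_l\ge0$, and strictly increasing in $k$.
It follows by induction that $u_l$ is defined exactly on an interval $[k_l,\infty)$, is continuous
and strictly increasing there, and vanishes at $k_l$. Indeed, $k_1=1$, and $u_l^2+D_l$ is negative
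at $k_l$ and positive for large $k$, by Eq.~(\ref{type1u}). Its unique zero is $k_{l+1}>k_l$.

\subsubsection{The critical coupling}
\label{sec:crit}

Suppose that $n=\infty$. In this paragraph we assume only that $d_l/l\to1$. Let
$M=\limsup u_l/l\le1$. Sum the second of Eqs.~(\ref{rl}), divide by $l^2$, and take the upper
limit. The result is $M^2+h^2\le cM-sh$, that is,
\begin{equation}
\label{quad}
M^2-cM+b\le0 .
\end{equation}
This forces $c^2\ge4b$, so $k\ge k_c$. It also gives $M\le\lambda$.

Conversely, let $d_l=l$ and $k\ge k_c$. From $\lambda^2-c\lambda+b=0$ we get
$\lambda^2+h^2=c\lambda-sh\le\lambda$. Hence $\lambda\le1$ and $\lambda^2+h^2\le1$. If
$u_l\ge\lambda l$, then
\begin{equation}
\label{Dlower}
D_l\ge2\lambda^2l+1-h^2\ge\lambda^2(2l+1),
\end{equation}
and so $u_{l+1}\ge\lambda(l+1)$. Therefore $n=\infty$ and $u_l\ge\lambda l$ for all $l$. This
proves Theorem~\ref{thm:main}(b).

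Since $M\le\lambda$, we also have $u_l/l\to\lambda$. Equations (\ref{delta}) and (\ref{rl}) then
give the limits in Theorem~\ref{thm:main}(c) for the state $\phi^*$. At $k=k_c$ we have
$\lambda=c/2$ and $h=(1-s)/2$, so
\begin{equation}
\label{critid}
\lambda^2+h^2=c\lambda-sh=1/k_c\le1/2 .
\end{equation}

\subsubsection{Counting below the critical coupling}

Theorem~\ref{thm:count}(a) is already established for Type 1. So let $c>0$ and $1\le k<k_c$,
which means $1\le n<\infty$. Introduce
\[
x_l=l-\frac{ks}2,\quad y_l=u_l+\frac c2\quad(0\le l\le n),\qquad
\sigma_l=u_l+u_{l+1}+c\quad(0\le l<n).
\]
Since $b(1-ks)=h^2-s^2$, we can write
\begin{equation}
\label{Dx}
D_l=2cu_l+c^2-b(2x_l+1).
\end{equation}
For $l<n$, Eq.~(\ref{rec}) therefore takes the form
\begin{equation}
\label{trap}
\begin{aligned}
\sigma_l\,(x_{l+1}-x_l)&=y_l+y_{l+1},\\
\sigma_l\,(y_{l+1}-y_l)&=c\,(y_l+y_{l+1})-b\,(x_l+x_{l+1}).
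\end{aligned}
\end{equation}
This is the trapezoidal rule, with step $2/\sigma_l$, for the linear system $x'=y$, $y'=cy-bx$.
By Eq.~(\ref{disc}) that system is a spiral.

We add one shortened step that lands on $y=0$. Consider
$P(\tau)=b\tau(2x_n+\tau)-cy_n\tau-y_n^2$. We have $P(0)<0$, and
$P(1)=c^2/4-(u_n^2+D_n)>0$ by the definition of $n$. Let $\tau\in(0,1)$ be the root, and set
\[
x_{n+1}=x_n+\tau,\qquad y_{n+1}=0,\qquad\sigma_n=y_n/\tau .
\]
Then Eqs.~(\ref{trap}) hold for $l=n$ as well. Also $x_n\ge0$, because
$n\ge\lfloor k\rfloor\ge k/2$. Dividing $P(\tau)=0$ by $\tau^2$ thus gives
\begin{equation}
\label{sigman}
\sigma_n(\sigma_n+c)=b\,(2x_n/\tau+1)\ge b\,(2x_n+1).
\end{equation}

Next we diagonalize. Put
\[
\beta=\sqrt{b-c^2/4},\qquad\mu=\frac c2+i\beta,\qquad W_l=\frac{\mu}{b}\,y_l-x_l .
\]
Then $\mu^2=c\mu-b$, $|\mu|^2=b$ and $\kappa=c/(2\beta)$. Equations~(\ref{trap}) become
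$\sigma_l(W_{l+1}-W_l)=\mu(W_l+W_{l+1})$. As usual for the trapezoidal rule, each step is a Cayley
transform:
\begin{equation}
\label{cayley}
W_{l+1}=\frac{\sigma_l+\mu}{\sigma_l-\mu}\,W_l,\qquad 0\le l\le n .
\end{equation}
The initial point $W_0=c\mu/(2b)+ks/2$ satisfies
\[
|W_0|^2=\frac{c^2(1+ks)}{4b}+\frac{k^2s^2}4=\frac{k^2}4,\qquad
\re W_0=\frac k2\left(s+\frac{c^2}{2(h+s)}\right),\qquad
\im W_0=\frac k2\,\frac{c\beta}{h+s}.
\]
So $\chi$ is well defined, and $W_0=(k/2)e^{i\chi}$.

For $\sigma>0$ the ratio $(\sigma+\mu)/(\sigma-\mu)$ has positive imaginary part. Its principal
logarithm is
\[
g(\sigma)=\int_\sigma^\infty\frac{2\mu\,d\xi}{\xi^2-\mu^2},\qquad 0<\im g<\pi .
\]
The points $W_0,\dots,W_n$ lie in the open upper half-plane, and $W_{n+1}=-x_{n+1}$ is real. Hence
the arguments in Eq.~(\ref{cayley}) add without any multiple of $2\pi$, the final argument is
$\pi$, and
\begin{equation}
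\label{sumg}
\sum_{l=0}^n g(\sigma_l)=\ln\frac{2x_{n+1}}k+i(\pi-\chi).
\end{equation}
Using $\im\mu^2=c\beta$, we find
\begin{equation}
\label{eps}
\varepsilon(\sigma)\equiv\kappa\im g(\sigma)-\re g(\sigma)
=\frac{\im[\bar\mu g(\sigma)]}{\beta}
=2bc\int_\sigma^\infty\frac{d\xi}{|\xi^2-\mu^2|^2}>0 .
\end{equation}
Equations (\ref{sumg}) and (\ref{eps}) give the exact formula
\begin{equation}
\label{exact}
n+\tau=\frac k2\left[s+e^{\kappa(\pi-\chi)-E}\right],\qquad E=\sum_{l=0}^n\varepsilon(\sigma_l)>0 .
\end{equation}
Thus $e^{-E}\mathcal N\le n+\tau\le\mathcal N$. To finish Theorem~\ref{thm:count}(a) we must show
that $E\le20ch$.

\subsubsection{The size of the correction}

We first show that the sequence $u_l$ is concave. By Eq.~(\ref{cayley}), for $1\le l<n$,
\[
\frac{W_{l+1}-W_l}{W_l-W_{l-1}}=\frac{\sigma_{l-1}+\mu}{\sigma_l-\mu},
\]
and the right side has positive imaginary part. Since $W_{l+1}-W_l=\mu(u_{l+1}-u_l)/b-1$, the
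imaginary part of the left side has the sign of $2u_l-u_{l-1}-u_{l+1}$. Hence $u_0,\dots,u_n$ is
concave, and so is $D_0,\dots,D_n$.

Running averages of a concave sequence are concave. Explicitly, the numbers
$m_l=u_l^2/l=l^{-1}\sum_{j<l}D_j$ satisfy
\[
l(l^2-1)(m_{l+1}-2m_l+m_{l-1})=\sum_{j=1}^{l-1}j(j+1)(D_{j+1}-2D_j+D_{j-1})\le0
\qquad(2\le l<n),
\]
as one sees by comparing the coefficients of each $D_j$. Since $m_n\ge0$, we obtain
\begin{equation}
\label{chord}
u_l^2\ge m_L\,\frac{l(n-l)}{n-L},\qquad 1\le L\le l\le n,\quad L<n .
\end{equation}

We also need two bounds on $\varepsilon$. Note that
$|\xi^2-\mu^2|\ge\re(\xi^2-\mu^2)=G(\xi)$, where $G(\xi)=\xi^2+b-c^2/2$. We have
$G(\xi)\ge(\xi-c)^2$ for $\xi\ge c$, and $G(\xi)\ge(\xi-\sigma)^2+G(\sigma)$ for
$\xi\ge\sigma\ge0$. Therefore
\begin{equation}
\label{epsbounds}
\varepsilon(\sigma)\le\frac{2bc}{3(\sigma-c)^3}\quad\text{if }\sigma>c,\qquad
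\varepsilon(\sigma)\le\frac{\pi bc}{2\,G(\sigma)^{3/2}}\quad\text{if }G(\sigma)>0 .
\end{equation}
We will use $u_1^2+b=1+hs$, and $b\le h(1+hs)\le2h$, which holds because $h\le1$. There are three
kinds of terms in $E$.

\emph{Interior steps}, $1\le l\le n-2$. These occur only if $u_2$ is defined. Then
$b\ge h^2=1-u_1^2$ gives
\[
0\le u_2^2=2u_1^2+2cu_1-2b\le2(2u_1-1)(u_1+1),
\]
so $u_1\ge1/2$. Let $q=\min(l,n-1-l)$. Equation~(\ref{chord}) with $L=1$ gives
\[
\frac{\sigma_l-c}{u_1}\ge\sqrt{\frac{q(n-q)}{n-1}}+\sqrt{\frac{(q+1)(n-q-1)}{n-1}}\ge\sqrt{2(q+1)} .
\]
The last step holds because the middle expression is nondecreasing in $n$, and $n\ge2q+1$. Each
$q$ occurs at most twice, so these terms total at most
\[
\frac23\,(2h)\,c\cdot8\cdot2\sum_{q\ge1}[2(q+1)]^{-3/2}<13\,ch .
\]

\emph{End steps}, $l=0$ and $l=n-1$. Here $\sigma_l\ge u_1+c$, using Eq.~(\ref{chord}) if $n\ge2$.
So $G(\sigma_l)\ge1+hs$, and these terms total at most $\pi ch$.

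\emph{The added step}, $l=n$. We know that $\sum_{l=0}^nD_l=u_n^2+D_n<0$, so concavity gives
$D_0+D_n<0$. Since $D_0=u_1^2$, Eqs.~(\ref{Dx}) and (\ref{sigman}) give
$\sigma_n(\sigma_n+c)>u_1^2+c^2$. With $c\sigma_n\le(\sigma_n^2+c^2)/2$ this yields
$\sigma_n^2>(2u_1^2+c^2)/3$. Then, using $b>c^2/4$,
\[
G(\sigma_n)>\frac23(1+hs)+\frac b3-\frac{c^2}6>\frac7{12}(1+hs).
\]
Hence $\varepsilon(\sigma_n)\le(\pi/2)(12/7)^{3/2}ch<3.6\,ch$.

The three contributions add to less than $20ch$. This proves Theorem~\ref{thm:count}(a).

\subsubsection{The essential singularity}

Fix $\alpha<\pi/2$. We first bound the series in Eq.~(\ref{Ec}). At $k=k_c$, Eq.~(\ref{Dlower})
gives $D_l\ge1-h^2\ge3/4$, so $u_l\ge\sqrt{3l}/2$. For $\xi\ge c$ we have
$\xi^2-c^2/4\ge(\xi-c+\sqrt3c/2)^2$. Therefore
\[
E_c\le\frac16\left(\frac2{\sqrt3}\right)^3\sum_{l\ge0}\frac{c^3}{(\sqrt l+\sqrt{l+1}+c)^3}
\le\frac16\left(\frac2{\sqrt3}\right)^3\left[\frac18+\int_0^\infty\frac{dx}{(2\sqrt x+1)^3}\right]
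=\frac1{6\sqrt3}<\frac1{10}.
\]

Now let $k\uparrow k_c$, so that $n\to\infty$ and $\mu\to c/2$. For each fixed $l$, the term
$\varepsilon(\sigma_l)$ tends to the $l$th term of Eq.~(\ref{Ec}), by dominated convergence. The
added step contributes $o(1)$, because $\sigma_n\to\infty$ by Eq.~(\ref{sigman}). Fix $L\ge1$. For
$L\le l<n$, Eq.~(\ref{chord}) gives
\[
\sigma_l-c\ge u_l\ge\sqrt{m_L\min(l,n-l)/2}.
\]
By Eq.~(\ref{epsbounds}) these terms total at most an absolute constant times $m_L^{-3/2}$. The
limit of $m_L$ is at least $c^2L/4$, since $u_L\ge cL/2$ at $k_c$. Taking $L$ large, we conclude
that $E\to E_c$.

It remains to expand $\kappa$ and $\chi$. Put $\eta=1/k-1/k_c$. Then $\beta^2=\eta(1+\eta)$ and
$c^2/4=(k_c-1)/k_c^2$, so
\begin{equation}
\label{kappa}
\kappa^2=\frac{k_c-1}{k_c-k}\cdot\frac{k}{k_c(1+\eta)} .
\end{equation}
The second factor is $1+O(k_c-k)$, so $\kappa=\sqrt{(k_c-1)/(k_c-k)}+o(1)$. Also $\chi\to0$ and
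\[
\kappa\sin\chi=\frac{c^2}{2(h+s)}\to1-s=\frac2{k_c},
\]
so $\kappa\chi\to2/k_c$. Inserting these limits in Eq.~(\ref{exact}) proves
Eq.~(\ref{essential}). Setting $k=k_l$, where $n=l$, gives Eq.~(\ref{kl}). This completes
Theorem~\ref{thm:count}.

In the limit of Eq.~(\ref{crossover}) we have $s\to1$, $\chi\to0$ and $E\to0$, while
$\kappa^2\to z/(1-z)$ by Eq.~(\ref{kappa}). So that formula also follows from Eq.~(\ref{exact}).

\subsection{Stability}

We now show that the dynamics selects $\phi^*$. The induction down the network follows
Ref.~\cite{Delabays2019}. We give the argument in full, because we need it with a phase delay and
also at the thresholds themselves.

\begin{lemma}
\label{lem:adler}
Let $f(x)=-d-\rho\sin x$ with $0<d\le\rho$. Let $p(t,x)$ be smooth and $2\pi$-periodic in $x$,
with $|p|+|\partial_xp|\le Ce^{-\gamma t}$ for some $\gamma>0$. Then every real solution of
$\dot x=f(x)+p(t,x)$ converges to a zero of $f$. If $\rho>d$, the convergence is exponential, and
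at most one solution modulo $2\pi$ converges to a zero with $f'>0$.
\end{lemma}

\begin{proof}
If $f(\xi)\ne0$, then at late times the levels $\xi+2\pi j$ can be crossed only in the direction
given by the sign of $f(\xi)$. So a bounded solution converges, necessarily to a zero of $f$.
Solutions are bounded above, because $f$ is negative somewhere. If $\rho>d$ they are bounded below
too, because $f$ is positive somewhere. If $\rho=d$ and $f(x^*)=0$, then
$f(x^*+\xi)\ge-d\xi^2/2$. On the curves $x^*+2\pi j+1/(d\,t)$, which have slope $-1/(d\,t^2)$, the
velocity is at least $-1/(2d\,t^2)-Ce^{-\gamma t}$. At late times these curves can be crossed only
upward, so again solutions are bounded below.

Let $\rho>d$ and $x\to x^*$. The error $v=x-x^*$ satisfies $\dot v=Q(t)v+O(e^{-\gamma t})$, with
$Q\to f'(x^*)\ne0$. Variation of constants gives exponential decay: one integrates forward if
$f'(x^*)<0$, and backward from $t=\infty$ if $f'(x^*)>0$. Finally, the difference $v$ of two
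solutions with the same limit $x^*$ satisfies $\dot v=\tilde Q(t)v$, with $\tilde Q\to f'(x^*)$.
If $f'(x^*)>0$, then $v\to0$ forces $v\equiv0$.
\end{proof}

\begin{lemma}
\label{lem:dyn}
Let $0=d_0<d_1<\cdots$ be arbitrary.

(i) If Eq.~(\ref{nondeg}) holds, then for almost every initial condition $\phi_l(t)$ converges to
$\phi^*_l$ modulo $2\pi$, for all $l\le\min(n,N-1)$.

(ii) For every initial condition, each oscillator with $l>n$ drifts.
\end{lemma}

\begin{proof}
(i) Suppose that $\phi_1,\dots,\phi_{l-1}$ converge exponentially to their values in $\phi^*$, and
let $Z_l$ be evaluated in that state. In the variable $x=\phi_l+\alpha-\arg Z_l$, the $l$th
equation has the form in Lemma~\ref{lem:adler}, with $d=d_l$ and $\rho^2-d^2=k^2u_l^2$. If
$u_l>0$, then $\phi_l\to\phi_l^*$ exponentially, except for at most one value of $\phi_l(0)$ on
the circle. If $u_l=0$, then $l=n$ and $\phi_l\to\phi_l^*$ without exception. Induction and
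Fubini's theorem finish the proof.

(ii) We first use the standard observation that a slower oscillator cannot overtake a faster one.
Whenever $\phi_{l+1}=\phi_l$ modulo $2\pi$,
\[
\dot\phi_{l+1}-\dot\phi_l=-(d_{l+1}-d_l)-ks<0 .
\]
So $\phi_{l+1}-\phi_l$ never increases by more than $2\pi$. For an invariant probability measure
$\nu$ on the torus of relative phases, let $V_l(\nu)$ be the integral of the right side of
Eq.~(\ref{model}). It follows that $V_{l+1}(\nu)\le V_l(\nu)$.

Let $n<l\le N-1$, and let $\nu$ be ergodic. Let $m\ge0$ be the largest index such that
$(\phi_1,\dots,\phi_m)$ is $\nu$-almost surely constant. This constant is a locked state, so
$m\le n$ by Sec.~\ref{sec:locked}. The law of $\phi_{m+1}$ is ergodic for an autonomous flow on
the circle, and it is not a point mass. The vector field of that flow therefore has no zero. Its
average over the circle is $-d_{m+1}$, so it is negative everywhere. Hence
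$V_l(\nu)\le V_{m+1}(\nu)<0$.

By ergodic decomposition, $V_l(\nu)<0$ for every invariant $\nu$. Along any orbit, each limit
point of $\phi_l(t)/t$ equals $V_l(\nu)$ for some weak limit $\nu$ of the time averages, and such
a limit is invariant. In particular the upper limit of $\phi_l(t)/t$ is negative.
\end{proof}

For equal spacing Eq.~(\ref{nondeg}) was proved in Sec.~\ref{sec:order}. So Lemma~\ref{lem:dyn}
completes the proof of Theorem~\ref{thm:main}.

\subsection{Type 1: $\alpha=\pi/2$}

When $c=0$, every locked state has $|w_l|=u_l$. The induction in Lemma~\ref{lem:dyn}(i) can
therefore continue from either zero of $f$. It shows that for every initial condition the phases
with $l\le\min(\lfloor k\rfloor,N-1)$ converge to one of finitely many locked states. The others
drift, by Lemma~\ref{lem:dyn}(ii). Inserting $u_l^2=h(1+h)l(k-l)$ in Eq.~(\ref{delta}) gives
Eq.~(\ref{delta1}). This proves Theorem~\ref{thm:type1}(a).

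For part (b) we use induction on $N$. The case $N\le k+1$ follows from part (a), or is trivial if
only one oscillator is present. Let $N>k+1$, and let $\nu$ be ergodic. By part (a) and Poincar\'e
recurrence, $(\phi_1,\dots,\phi_k)$ is $\nu$-almost surely a locked state. In such a state $w_k=0$
and $a_k=1$, so Eq.~(\ref{Zl1}) gives
\[
Z_{k+1}=0 .
\]
The first $k+1$ oscillators thus exert no net drive on the others. It follows that
$\dot\phi_{k+1}=-(k+1)$, and that the differences $\phi_{k+1+j}-\phi_{k+1}$ obey
Eq.~(\ref{model}) for a population of size $N-k-1$. By the induction hypothesis, $V_l(\nu)$ equals
the right side of Eq.~(\ref{stairs}). The same then holds for every invariant measure, and hence
for every limit point of $\phi_l(t)/t$ along every orbit. This proves Theorem~\ref{thm:type1}(b).

\subsection{Unequal spacing}

In Theorem~\ref{thm:random} the law of large numbers gives $d_l/l\to1$ almost surely. Part (a)
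follows from Eq.~(\ref{quad}) and Lemma~\ref{lem:dyn}(ii).

For part (b) we have $c>0$. Put $h_c=1/k_c$ and, for small $\zeta>0$,
\[
U_l=\frac c2\,l+\zeta l^{3/4},\qquad B_l=h_cl+\zeta^2l^{3/4}.
\]
By Eq.~(\ref{critid}),
\begin{align*}
U_l^2+B_l^2&=h_cl^2+(c\zeta+2h_c\zeta^2)\,l^{7/4}+(\zeta^2+\zeta^4)\,l^{3/2},\\
1+2cU_l-2sB_l&=1+2h_cl+(2c\zeta-2s\zeta^2)\,l^{3/4}.
\end{align*}
When $l$ increases by one, the first expression increases by at most
$h_c(2l+1)+T(l^{3/4}+1)$, where
\[
T=\tfrac74(c\zeta+2h_c\zeta^2)+\tfrac32(\zeta^2+\zeta^4).
\]
Fix $\zeta$ so small that $T\le\min(1/2,\,2c\zeta-2s\zeta^2)$. Since $h_c\le1/2$, we then have
\begin{equation}
\label{sub}
U_{l+1}^2+B_{l+1}^2\le U_l^2+B_l^2+1+2cU_l-2sB_l .
\end{equation}

Suppose that $k\ge k_c$ and
\begin{equation}
\label{event}
d_l\le l+\zeta^2l^{3/4}\qquad\text{for all }l .
\end{equation}
Then $a_l\le B_l$. If $r_l^2\ge U_l^2+B_l^2$, as is true for $l=0$, then $u_l\ge U_l$, and
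Eqs.~(\ref{rl}) and (\ref{sub}) give the same inequality for $l+1$. So $n=\infty$ and $u_l>0$ for
all $l\ge1$. Lemma~\ref{lem:dyn}(i) now applies for every $N$.

It remains to see that the event (\ref{event}) has positive probability. This is clear if the gaps
are constant. Otherwise, note that $\sup_l(d_l-l-\zeta^2l^{3/4})$ is almost surely finite, by the
law of the iterated logarithm. So for some $H>0$ it is at most $H$ with positive probability.
Choose $\vartheta>0$ such that a gap is at most $1-\vartheta$ with positive probability, and
choose an integer $L\ge H/\vartheta$. By independence, there is a positive probability that the
first $L$ gaps are all at most $1-\vartheta$, and that the supremum formed from the remaining gaps
is at most $H$. In that case Eq.~(\ref{event}) holds. This proves Theorem~\ref{thm:random}.

\section{Discussion}

The linear flow behind Eqs.~(\ref{trap}) accounts for the contrast between the two types. Adding
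an oscillator moves the point $(x,y)$ one unit to the right, and entrainment ends when the point
comes down to the horizontal axis. For Type 1 the flow is a center, and half an ellipse gives both
the count $\lfloor k\rfloor$ and the reflection symmetry. For smaller delays it is an expanding
spiral, which grows by the factor $e^{\pi\kappa}$ in half a turn. At $k_c$ the spiral becomes a
node, and the point never comes down.

It is instructive to compare with symmetric coupling. In our units, the large-$N$ locking
threshold of the symmetric model at $\alpha=0$ is $k=2/\pi$ \cite{Pazo2005,Ottino2016}. Removing
the slow-to-fast connections raises it by exactly a factor of $\pi$.

Several questions remain. The constant $20$ in Eq.~(\ref{twosided}) is crude: by
Eqs.~(\ref{Ec}) and (\ref{exact}), the ratio $n/\mathcal N$ has a limit above $0.9$ as
$k\uparrow k_c$. We have found the mean frequencies of the drifting oscillators only for Type 1 at
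integer $k$, where the leading group exerts no net drive. Finally, our proofs use the triangular
form of the coupling matrix throughout, so they do not cover a coupling with a symmetric part.

\end{document}
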